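\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\td}{\overset{d}\to}
\newcommand{\tp}{\overset{p}\to}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Efficient and minimax inference of high quantiles of a heavy-tailed distribution from block data}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} We study high quantiles of a heavy-tailed distribution when each block of the sample reports only its largest values. We prove that a censored likelihood estimator is asymptotically normal and efficient, with no limit on the range of extrapolation. For equal blocks with two reported values, its asymptotic variance is $36\%$ of that of the estimator of Qi, Xie and Yang. For unequal blocks it can converge at a faster rate. We then determine the minimax risk, up to constants, for every choice of block sizes and of the numbers of reported values, including the cases where the bias rules out the earlier limit theorems. An adaptive estimator and likelihood ratio confidence intervals are also given.

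\vspace{10pt}
\noindent{\bf 2020 Mathematics Subject Classification:} 62G32, 62C20}

\section{Introduction}\label{intro}

Risk assessment often calls for quantiles that lie beyond the range of the data. For a complete sample from a heavy-tailed distribution, the standard tools are the estimators of Hill~\cite{Hill} and Weissman~\cite{Weissman}. The best possible accuracy in that setting was studied by Hall and Welsh~\cite{HW}, Drees~\cite{Drees}, Novak~\cite{Novak}, and Carpentier and Kim~\cite{CK}.

This paper concerns samples that come in blocks, such as years or portfolios, with only the top values of each block on record. Paulauskas~\cite{Paul} estimated the tail index from the two largest values per block, and Qi~\cite{Qi} averaged blockwise Hill estimators. Qi, Xie and Yang~\cite{QXY} constructed the corresponding estimator of high quantiles and proved its asymptotic normality for equal and unequal blocks. Similar averages arise in distributed inference; see Chen et al.~\cite{CLZ}, and Daouia et al.~\cite{DPS} for optimal weights.

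Another approach fits the limiting law of the largest order statistics by maximum likelihood, as in Smith~\cite{Smith}. For equal blocks from a distribution in the Fr\'echet domain of attraction, B\"ucher and Segers~\cite{BS} justified this method for the maximum, and B\"ucher and Haufs~\cite{BH} for the two largest values. Both papers allow serial dependence, which we do not consider. To our knowledge, the best attainable accuracy for general block data has not been determined.

We improve the limit theorems of \cite{QXY} in two ways. First, we obtain the smallest possible asymptotic variance, for unequal blocks and any numbers of reported values, and we remove the restriction on how extreme the quantile may be. For equal blocks with two reported values, the variance constant is the one found in \cite{BH}. For unequal blocks, even the rate in \cite{QXY} need not be optimal, because the growth of the top values with the block size is informative about the tail index. Stoev et al.~\cite{SMT} used this growth to build estimators from a complete sample. Second, we drop all conditions on the number and sizes of the blocks and give an explicit formula for the minimax rate.

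Section~\ref{main} contains the estimators and their optimality properties. Confidence intervals are treated in Section~\ref{lr}, and Section~\ref{compare} measures the gain over \cite{QXY}. The proofs are collected in Section~\ref{proofs}.

\section{Estimators of high quantiles}\label{main}

For a distribution function $F$, put $U(t)=F^-(1-1/t)$. The quantile of interest is $x_p=U(1/p)$. The assumption in \cite{QXY} is that, for some $\gamma>0$, $\rho<0$ and $A(t)\to0$,
\begin{equation}\label{second}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\frac{x^\rho-1}{\rho},\qquad x>0,
\end{equation}
observations below $1$ being replaced by $1$. It implies that $|A|$ is regularly varying with index $\rho$ and that
\begin{equation}\label{model}
\log U(t)=c+\gamma\log t+h(\log t),\qquad t>1,
\end{equation}
with $h$ bounded and $h(\log t)\sim A(t)/\rho$; see Section 5 of \cite{QXY}. We mostly need only \eqref{model} and the weaker condition
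\begin{equation}\label{H}
h\mbox{ is bounded},\quad h(\log t)=O(|A(t)|),\quad |A|\mbox{ is regularly varying with index }\rho<0.
\end{equation}

A sample of $n$ independent variables from $F$ is split into $k=k_n\ge1$ blocks of sizes $m_1,\dots,m_k$. From block $i$ we observe the $s_i=r_i+1$ largest values $X^{(i)}_1\ge\dots\ge X^{(i)}_{s_i}$, where $1\le r_i<m_i$. We call the known numbers $(m_i,r_i)_{i\le k}$, which may depend on $n$, the \emph{design}. Write
\[
R_n=\sum_i r_i,\qquad N_n=\sum_i s_i,\qquad q_n=\min_i\frac{m_i}{r_i}.
\]
The estimator of \cite{QXY} is
\[
\log\widehat x^*_p=\frac1{R_n}\sum_i r_i\log X^{(i)}_{s_i}-\frac{a_n(p)}{R_n}\sum_i\sum_{j=1}^{r_i}\log\frac{X^{(i)}_j}{X^{(i)}_{s_i}},
\]
where $a_n(p)=\log p+R_n^{-1}\sum_i r_i\sum_{j=s_i}^{m_i}j^{-1}$.

\begin{theorem}\label{old} (Qi, Xie and Yang~\cite{QXY}) Assume \eqref{second}, $k_n\to\infty$, $q_n\to\infty$ and $R_n^{1/2}A(q_n)\to0$. If $p=p_n$ satisfies $p\max_im_i\to0$ and $a_n(p)=o(R_n^{1/2})$, then
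\[
\frac{R_n^{1/2}}{|a_n(p)|}(\log\widehat x^*_p-\log x_p)\td N(0,\gamma^2).
\]
\end{theorem}

We use instead the exact log-likelihood of the block data under the working model $1-F(x)=e^\theta x^{-\tau}$. Up to a term free of the parameters, it is
\[
l_n(\tau,\theta)=\sum_i\Big\{s_i\log\tau-\sum_{j=1}^{s_i}(\tau\log X^{(i)}_j-\theta)+(m_i-s_i)\log\big(1-e^\theta(X^{(i)}_{s_i})^{-\tau}\big)\Big\},
\]
read as $-\infty$ where a logarithm is undefined. For one block this is the likelihood of Hall~\cite{Hall}. It is strictly concave as soon as some $m_i>s_i$. Let $(\widehat\tau,\widehat\theta)$ be its maximizer, or $(1,0)$ if there is none, and define
\[
\widehat\gamma=1/\widehat\tau,\qquad \log\widehat x_p=\widehat\gamma(\widehat\theta-\log p).
\]
To describe the variance, set
\[
\lambda_i=\sum_{j=s_i+1}^{m_i}\frac1j,\qquad \kappa_i=1+\sum_{j=s_i+1}^\infty\frac1{j^2},\qquad \bar\lambda=\frac1{N_n}\sum_is_i\lambda_i,
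\]
\[
D_n=\sum_is_i\{\kappa_i+(\lambda_i-\bar\lambda)^2\},\qquad
\sigma_n^2(p)=\frac1{N_n}+\frac{(\log p+\bar\lambda)^2}{D_n}.
\]

\begin{theorem}\label{clt} Assume \eqref{H},
\begin{equation}\label{design}
N_n\to\infty,\qquad q_n\to\infty,\qquad \max_i(\lambda_i-\bar\lambda)^2/D_n\to0,
\end{equation}
and $N_n^{1/2}A(q_n)\to0$. Then $D_n^{1/2}(\widehat\gamma-\gamma)\td N(0,\gamma^2)$, and for every sequence $p=p_n\in(0,1/q_n]$,
\[
\frac{\log\widehat x_p-\log x_p}{\sigma_n(p)}\td N(0,\gamma^2).
\]
\end{theorem}

\noindent{\bf Remark 1.} The number of blocks may stay bounded, and $p$ may tend to zero arbitrarily fast. The last condition in \eqref{design} holds for equal blocks, and for all designs with $\log n=o(N_n^{1/2})$. In Section~\ref{compare} we show that, in every case covered by Theorem~\ref{old}, it can be enforced by omitting a negligible part of the data.

\vspace{10pt}

For equal blocks, \cite{QXY} also allows a nonzero asymptotic bias. The next result is the counterpart for $\widehat x_p$. It does not need their condition $\log(mp)=o(k^{1/2})$. Let $\psi=\Gamma'/\Gamma$.

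\begin{theorem}\label{bias} Assume \eqref{second}. Let $m_i=m\to\infty$, let $r_i=r$ be fixed, and put $s=r+1$ and $\kappa=1+\psi'(s+1)$. If $k\to\infty$, $k^{1/2}A(m)\to\delta\in\mathbb R$ and $mp\to0$, then
\[
\frac{k^{1/2}}{|\log(mp)|}(\log\widehat x_p-\log x_p)\td N\Big(\delta d_r,\frac{\gamma^2}{s\kappa}\Big),
\]
where
\[
d_r=\frac{\Gamma(s+1-\rho)}{s!\,\kappa}\Big\{\frac1{1-\rho}+\frac{\psi(s+1-\rho)-\psi(s+1)}{|\rho|}\Big\}.
\]
\end{theorem}

The variance in Theorem~\ref{clt} cannot be reduced even if $F$ is known to be Pareto, that is, if $h=0$. Fix $(c,\gamma)$, and let $\Theta_n(K)$ be the set of Pareto distributions whose parameters $(c',\gamma')$ satisfy
\[
N_n\{c'-c+(\gamma'-\gamma)\bar\lambda\}^2+D_n(\gamma'-\gamma)^2\le K.
\]

\begin{theorem}\label{lam} Let the design and $p$ be as in Theorem~\ref{clt}, let $g\ge0$ be bounded, continuous and nondecreasing, and let $Z$ be standard normal. For any estimators $\widehat y_n$ based on the block data,
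\[
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{F\in\Theta_n(K)}\E_F\,g\Big(\frac{|\widehat y_n-\log x_p|}{\sigma_n(p)}\Big)\ge\E g(\gamma|Z|).
\]
Equality holds for $\widehat y_n=\log\widehat x_p$.
\end{theorem}

The design is usually not chosen by the statistician, and a single small block can violate the condition $N_n^{1/2}A(q_n)\to0$. We therefore turn to arbitrary designs. Fix $0<\gamma_1<\gamma_2$ and $C_0>0$. For $\beta>0$, which plays the role of $-\rho$, let $\mathcal F_\beta$ be the class of distributions satisfying \eqref{model} with
\[
c\in\mathbb R,\qquad \gamma_1\le\gamma\le\gamma_2,\qquad |h(x)|\le C_0e^{-\beta x}\ \mbox{ for }x>0.
\]
Label the blocks so that $m_1/r_1\le\dots\le m_k/r_k$, put $M_i=m_1+\dots+m_i$, and define
\[
w_i=\min\big(r_i,\ m_iM_i^{-1/(1+2\beta)}\big),\qquad z_i=\log(m_i/w_i).
\]
The weight $w_i$ is the effective number of values supplied by block $i$. With $w=\sum_iw_i$ and $\bar z=\sum_iw_iz_i/w$, set
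\begin{equation}\label{rate}
v_\beta^2(p)=\frac1w+\frac{(\log p+\bar z)^2}{w+\sum_iw_i(z_i-\bar z)^2}.
\end{equation}

To attain this rate we form new blocks. For an integer $\nu\ge0$, say that block $i$ lies in \emph{cell} $\nu$ if $\nu\le z_i<\nu+1$.
\begin{description}
\item[(a).] A block with $w_i\ge1$ is kept, and its $\lfloor w_i\rfloor+1$ largest values are used.
\item[(b).] Within each cell, the blocks with $w_i<1$ are merged successively into groups of total weight in $[1,2)$. A remainder of total weight below $1$ is discarded. From each group we use the two largest values, which are necessarily observed.
\end{description}
Let new block $g$ have size $m'_g$, with $r'_g+1$ values used. Let $Y_g$ be the logarithm of the smallest of these, and let $H_g$ be the mean excess of the other $r'_g$ logarithms over $Y_g$. Put $\mu_g=\sum_{j=r'_g+1}^{m'_g}j^{-1}$ and $R'=\sum_gr'_g$. Let $\bar\mu$ and $\bar Y$ be averages with weights $r'_g$, and put $D'=R'+\sum_gr'_g(\mu_g-\bar\mu)^2$. Define
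\[
\log\widetilde x_{p,\beta}=\bar Y-\frac{\log p+\bar\mu}{D'}\sum_gr'_g\{H_g+(\mu_g-\bar\mu)Y_g\},\qquad
\widetilde v_\beta^{\,2}=\frac1{R'}+\frac{(\log p+\bar\mu)^2}{D'}.
\]

\begin{theorem}\label{minimax} There are positive constants $c_0<1$, $C_1$ and $C_2$, depending only on $\beta,C_0,\gamma_1,\gamma_2$, such that the following holds for every design. If $0<p\le n^{-1/(1+2\beta)}$, then
\[
\sup_{F\in\mathcal F_\beta}\E_F(\log\widetilde x_{p,\beta}-\log x_p)^2\le C_2v_\beta^2(p).
\]
If $0<p\le c_0n^{-1/(1+2\beta)}$, then every estimator $\widehat y$ based on the block data satisfies
\[
\sup_{F\in\mathcal F_\beta}P_F\big(|\widehat y-\log x_p|\ge C_1v_\beta(p)\big)\ge\frac14.
\]
In this range the minimax mean squared error is therefore of exact order $v_\beta^2(p)$.
\end{theorem}

\noindent{\bf Remark 2.} The range includes the usual case $np=O(1)$ for large $n$. If $R_n\le q_n^{2\beta}$, then $M_i\le R_nm_i/r_i$ gives $w_i=r_i$ for all $i$, so no block is altered. For a complete sample ($k=1$, $r_1=n-1$), \eqref{rate} gives the classical rate $n^{-\beta/(1+2\beta)}$, multiplied by the extrapolation factor $1+|\log(pn^{1/(1+2\beta)})|$.

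\vspace{10pt}

Remark 4 of \cite{QXY} points out the difficulty that $\rho$ is unknown. For point estimation one can avoid estimating it, by the method of Lepski~\cite{Lepski} in the form given by Goldenshluger and Nemirovski~\cite{GN}. Fix $0<\underline\beta<\overline\beta$. For each grid point $\beta_j=\underline\beta+j/\log n\le\overline\beta$, $j\ge0$, let $\mathcal I_j$ be the closed interval with center $\log\widetilde x_{p,\beta_j}$ and half-length $4\gamma_2\widetilde v_{\beta_j}(\log\log n)^{1/2}$. Let $\log\widetilde x_p$ be the midpoint of the last nonempty set among $\mathcal I_0,\ \mathcal I_0\cap\mathcal I_1,\ \mathcal I_0\cap\mathcal I_1\cap\mathcal I_2,\dots$.

\begin{theorem}\label{adapt} Assume $\log R_n/\log\log n\to\infty$. There is a constant $C$ such that
\[
P_F\big(|\log\widetilde x_p-\log x_p|>Cv_\beta(p)(\log\log n)^{1/2}\big)\to0
\]
uniformly in $\beta\in[\underline\beta,\overline\beta]$, $F\in\mathcal F_\beta$ and $0<p\le n^{-1/(1+2\beta)}$.
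\end{theorem}

\noindent{\bf Remark 3.} For the tail index of a complete sample, adaptation must cost a power of $\log\log n$; see \cite{CK}. We do not claim that the power $1/2$ is optimal.

\section{Likelihood ratio method}\label{lr}

The empirical likelihood intervals of \cite{QXY} are established for equal blocks, fixed $r$ and one quantile at a time. The likelihood $l_n$ gives intervals without these restrictions. Following the complete-sample construction of Peng and Qi~\cite{PQ}, define
\[
\mathcal L_n(p,y)=2\sup l_n-2\sup\{l_n(\tau,\theta):\tau y-\theta=-\log p\}.
\]

\begin{theorem}\label{wilks} Under the conditions of Theorem~\ref{clt}, $\mathcal L_n(p,\log x_p)\td\chi^2_1$. Moreover, for every $x>0$,
\[
\liminf_{n\to\infty}P\big(\mathcal L_n(p,\log x_p)\le x\mbox{ for all }0<p\le1/q_n\big)\ge P(\chi^2_2\le x).
\]
\end{theorem}

Thus $\{y:\mathcal L_n(p,y)\le c(\alpha)\}$ is an asymptotic $100(1-\alpha)\%$ confidence interval for $\log x_p$ when $c(\alpha)$ is the upper $\alpha$ point of $\chi_1^2$. With $\chi_2^2$ in place of $\chi_1^2$, these intervals form a simultaneous band of Scheff\'e type.

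\section{Comparison of the estimators}\label{compare}

The comparisons in this section are analytic; no simulation is involved.

\vspace{5pt}
\noindent\underline{\it Equal blocks}. The ratio of the asymptotic variance of $\log\widehat x^*_p$ to that of $\log\widehat x_p$ is $s\kappa/r$. For $r=1$ it equals $(2\pi^2-3)/6$. Table~\ref{tab} gives further values.

\begin{table}[h]\centering
\caption{Asymptotic comparison for equal blocks}\label{tab}
{\footnotesize
\begin{tabular}{l|cccccc}\hline\hline
$r$&1&2&3&4&5&10\\\hline
variance, $\widehat x^*_p$ relative to $\widehat x_p$&2.790&1.926&1.628&1.477&1.384&1.196\\
interval length, $\widehat x_p$ relative to $\widehat x^*_p$&0.599&0.721&0.784&0.823&0.850&0.915\\\hline
\end{tabular}}
\end{table}

At a given block size, $d_r$ can exceed the bias constant $b_r$ of \cite{Qi,QXY}, which simplifies to $\Gamma(s+\beta)/\{r!(1+\beta)\}$ with $\beta=-\rho$. This does not cancel the gain when $m$ can be tuned. If $A(t)$ is proportional to $t^{-\beta}$, then the minimum over $m$ of $B^2A(m)^2+\gamma^2Vm/n$ is proportional to $(BV^\beta)^{2/(1+2\beta)}$. By concavity of $\psi$,
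\[
\frac{d_r}{b_r}\le\Big(1+\frac\beta s\Big)\Big(1+\beta\frac{\kappa-1}\kappa\Big)<\Big(\frac{s\kappa}r\Big)^\beta.
\]
So the minimum is strictly smaller for $(B,V)=(d_r,1/(s\kappa))$ than for $(b_r,1/r)$, for all $r$ and $\rho$.

\vspace{5pt}
\noindent\underline{\it Unequal blocks}. Assume the conditions of Theorem~\ref{old}. The numbers $-\log p-\sum_{j=s_i}^{m_i}j^{-1}$ tend to infinity uniformly in $i$, and their mean with weights $r_i$ is $|a_n(p)|=o(R_n^{1/2})$. Omit the blocks for which this number exceeds $|a_n(p)|^{1/2}R_n^{1/4}$. By Markov's inequality, $R_n$ decreases by $o(R_n)$, and $|a_n(p)|$ does not increase. The remaining $\lambda_i$ have range $o(R_n^{1/2})$, so Theorem~\ref{clt} applies. Replacing $s_i$ by $r_i$ and $\kappa_i$ by $1$ in \eqref{Q} below, and using Jensen's inequality, gives
\[
\sigma_n^2(p)\le\frac{1+(|a_n(p)|+1/2)^2}{R_n}\sim\frac{a_n^2(p)}{R_n}.
\]
Hence the asymptotic variance is never larger than in Theorem~\ref{old}.

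It can be of smaller order. Take $r_i=1$, with $k/2$ blocks of size $m$ and $k/2$ blocks of size $m^2$, where $k\sim m^{|\rho|}$, and let $p=1/n$. Both theorems apply, and $D_n$ is of order $k\log^2n$. The error of $\log\widehat x^*_p$ is of order $k^{-1/2}\log n$, while that of $\log\widehat x_p$ is of order $k^{-1/2}$.

\section{Proofs}\label{proofs}

Throughout, $L=\log(1/p)$, $\|\cdot\|_d$ is the $L^d$ norm, and $C$ is a constant that does not depend on the design or on $p$ and may change from line to line. We write $\asymp$ for equality up to such constants. The letter $\phi$ denotes an affine function $\phi(x)=a+bx$, and $b$ is its slope. Put
\begin{equation}\label{Q}
Q_n(\phi)=\sum_is_i\{\phi(\lambda_i)^2+\kappa_ib^2\}=N_n\phi(\bar\lambda)^2+D_nb^2,
\quad\mbox{so that}\quad
\sigma_n^2(p)=\max_{\phi\ne0}\frac{\phi(L)^2}{Q_n(\phi)}.
\end{equation}

As in \cite{Qi,QXY}, we may take $X^{(i)}_j=U(e^{E_{ij}})$, where $E_{i1}\ge E_{i2}\ge\cdots$ are the order statistics of $m_i$ unit exponential variables. We drop $i$ when treating one block, and write
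\[
T=E_s,\qquad \mu=\E T=\lambda+\frac1s,\qquad \ell=\log\frac mr,\qquad W(x)=\frac{m-s}{e^x-1},\qquad W=W(T).
\]
Note that $\ell-1<\mu<\ell$ and $-W'(x)=W(x)+W(x)^2/(m-s)$ for $m>s$. By R\'enyi's representation, there are independent unit exponential variables $I_j$ such that
\begin{equation}\label{renyi}
\sum_{j=1}^r(E_j-T)=\sum_{j=1}^rI_j,\qquad T=\sum_{j=s}^m\frac{I_j}j.
\end{equation}
We will also use the bound
\begin{equation}\label{mgf}
\E e^{t(I_1-1)}\le e^{t^2},\qquad|t|\le1/2.
\end{equation}

\begin{lemma}\label{moments} (a) For $1\le r<m$ and $d\ge1$,
\[
\|e^{\ell-T}\|_d\le C_d,\qquad\|T-\mu\|_d\le C_dr^{-1/2},\qquad\Var(T)\le1/r,\qquad\E e^{|T-\ell|}\le3.
\]
(b) Let $m\ge20r$. Represent $T$ as $\log(1+G'/G)$, where $G$ and $G'$ are independent gamma variables with shapes $s$ and $m-s+1$. Then $\|W-G\|_8\le Csm^{-1/2}$ and $\|W-s\|_8\le Cs^{1/2}$.

\noindent(c) Let $m\ge20r$, and let $f$ be locally Lipschitz on $(0,\infty)$ with $|f(x)|+|f'(x)|=O(x^2+x^{-2})$. Then
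\[
\E[(W-s)f(T)]=-\E f'(T),\qquad\E[Wf(T)]=s\,\E f(E_{s+1}).
\]
\end{lemma}

\noindent{\it Proof.} (a) The variable $e^{-T}$ is Beta$(s,m-s+1)$. Hence $\E e^{-dT}\le\{(s+d-1)/m\}^d$ for integers $d\ge1$, and $\E e^T=m/r$. This gives the first and last bounds. From \eqref{renyi} and \eqref{mgf} we get $\Var(T)\le1/r$ and $\E\exp\{\pm r^{1/2}(T-\mu)/2\}\le e^{1/4}$, which gives the second bound.

(b) Here $W=(m-s)G/G'$ and $m-s\ge18$. We have $\|1/G'\|_{16}\le C/m$ and $\|G'-(m-s)\|_{16}\le Cm^{1/2}$, so $\|(m-s)/G'-1\|_8\le Cm^{-1/2}$. Now use independence and $\|G-s\|_8\le Cs^{1/2}$.

(c) The density of $T$ is $s\binom ms e^{-sx}(1-e^{-x})^{m-s}$. Its logarithmic derivative is $W(x)-s$, so integration by parts gives the first identity. Its product with $W(x)$ is $s$ times the density of $E_{s+1}$, which gives the second. \qed

\vspace{10pt}

In the next two lemmas we assume \eqref{H}, \eqref{design} and $N_n^{1/2}A(q_n)=O(1)$, and $\phi=\phi_n$ is a nonrandom sequence with $Q_n(\phi)=O(1)$. Put $u_i=|\phi(\lambda_i)|+|b|$. By \eqref{Q} and \eqref{design},
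\begin{equation}\label{small}
b^2=O(1/N_n),\qquad\sum_is_iu_i^2=O(1),\qquad\max_iu_i\to0.
\end{equation}
The second identity in Lemma~\ref{moments}(c) gives $\E[W\phi(T)^2]=s\{\phi(\lambda)^2+b^2\sum_{j=s+1}^mj^{-2}\}$. Therefore
\begin{equation}\label{info}
N_nb^2+\sum_i\E[W_i\phi(T_i)^2]=Q_n(\phi)+o(1).
\end{equation}
Define the score
\[
S_n(\phi)=\sum_i\Big\{s_ib-\sum_{j=1}^{s_i}\phi(E_{ij})+W_i(T_i)\phi(T_i)\Big\}.
\]

\begin{lemma}\label{score} If $Q_n(\phi)=1$, then $S_n(\phi)\td N(0,1)$.
\end{lemma}

\noindent{\it Proof.} By \eqref{renyi}, one block contributes $b(s-\sum_{j\le r}I_j)+\phi(T)(W-s)$, a sum of two independent terms. Lemma~\ref{moments}(c), applied to $\phi$ and to $\phi^2(W(\cdot)-s)$, gives
\[
\E[\phi(T)(W-s)]=-b,\qquad\E[\phi(T)^2(W-s)^2]=2b^2-\E[\phi(T)^2W'(T)].
\]
The contribution is thus centered, with variance
\[
sb^2+\E[W\phi(T)^2]+\frac{\E[W^2\phi(T)^2]}{m-s}.
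\]
The last term is at most $Csu^2/q_n$. By \eqref{small} and \eqref{info}, $\Var\,S_n(\phi)\to1$.

Use the representation in Lemma~\ref{moments}(b), independently of $I_1,\dots,I_r$, and write $G$ as a sum of independent unit exponential variables $J_1,\dots,J_s$. The contribution becomes
\[
-b\sum_{j=1}^r(I_j-1)+\phi(\lambda)\sum_{j=1}^s(J_j-1)+b\{1+(T-\lambda)(W-s)\}+\phi(\lambda)(W-G).
\]
All four terms are centered. The fourth terms have total variance $O(1/q_n)$, so we may delete them. The third term has $L^4$ norm at most $C|b|$. Let $K_n=1/\max_iu_i$, and call a block large if $s_i>K_n$. The third terms of the large blocks have total variance at most $Cb^2N_n/K_n\to0$, so we may delete these too.

What remains is a sum of independent centered variables with total variance tending to $1$. A large block supplies $r+s$ variables, each with fourth moment at most $Cu^4$. Any other block supplies one variable, with fourth moment at most $Cs^2u^4\le CK_nsu^4$. The sum of the fourth moments is $O(\max_iu_i)\to0$, and Lyapunov's theorem applies. \qed

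\vspace{10pt}

Let $\eta=h/\gamma$, and put
\[
\widetilde E_{ij}=\frac{\log X^{(i)}_j-c}\gamma=E_{ij}+\eta(E_{ij}),\qquad\widetilde T_i=\widetilde E_{is_i}.
\]
Identify $(\tau,\theta)$ with $\phi$ through the affine bijection
\begin{equation}\label{param}
\tau(c+\gamma x)-\theta=x+\phi(x),\qquad x\in\mathbb R.
\end{equation}
Let $\Lambda_n(\phi)$ be the value of $l_n$ at $\phi$ minus its value at $\phi=0$.

\begin{lemma}\label{expand} We have $\Lambda_n(\phi)=S_n(\phi)+B_n(\phi)-Q_n(\phi)/2+o_p(1)$, where
\[
B_n(\phi)=\sum_i\Big\{W_i\eta(T_i)(b-\phi(T_i))-b\sum_{j=1}^{s_i}\eta(E_{ij})\Big\}.
\]
The $i$-th summand has $L^2$ norm at most $Cs_iu_i|A(q_n)|$, and $B_n(\phi)=O_p(N_n^{1/2}|A(q_n)|)$.
\end{lemma}

\noindent{\it Proof.} We have $k\le N_n=O(A(q_n)^{-2})=O(q_n^{1-2\rho})$. By Lemma~\ref{moments}(a), $P(T_i\le x)\le(C_de^x/q_n)^d$ for all $d\ge1$. Hence $\min_iT_i\tp\infty$ and $\max_i|\eta(T_i)|\tp0$. Also $\E\max_i|T_i-\lambda_i|^4\le CN_n$, so \eqref{small} gives $\max_i|\phi(T_i)|\tp0$. With probability tending to one, $l_n$ is therefore finite on the segment from $0$ to $\phi$. Taylor's formula then gives, for some $t\in(0,1)$,
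\[
\Lambda_n(\phi)=\widetilde S_n(\phi)-\frac12\Big\{\frac{N_nb^2}{(1+tb)^2}-\sum_iW_i'\big(\widetilde T_i+t\phi(\widetilde T_i)\big)\phi(\widetilde T_i)^2\Big\},
\]
where $\widetilde S_n$ is $S_n$ with $\widetilde E_{ij},\widetilde T_i$ in place of $E_{ij},T_i$.

Uniformly in $i$, $-W_i'(\widetilde T_i+t\phi(\widetilde T_i))=W_i(1+o_p(1))$. Since $\E W_i=s_i$,
\[
\sum_iW_i\{\phi(\widetilde T_i)-\phi(T_i)\}^2\le b^2\max_i\eta(T_i)^2\sum_iW_i\tp0.
\]
Lemma~\ref{moments} gives $\|W\phi(T)^2-s\phi(\lambda)^2\|_2\le Cs^{1/2}u^2$. So the variance of $\sum_iW_i\phi(T_i)^2$ is at most $C\sum_is_iu_i^4\to0$. By \eqref{info}, the expression in braces in Taylor's formula is $Q_n(\phi)+o_p(1)$.

Next, $W_i(\widetilde T_i)=W_i\{1-\eta(T_i)(1+o_p(1))\}$ uniformly in $i$. It follows that
\begin{equation}\label{diff}
\widetilde S_n(\phi)-S_n(\phi)=B_n(\phi)+o_p(1)\sum_iW_i|\eta(T_i)|(|b|+|\phi(T_i)|).
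\end{equation}
For large $n$,
\begin{equation}\label{potter}
|\eta(x)|\le C|A(q_n)|\{1+(q_ne^{-x})^{1-\rho}\},\qquad x>0.
\end{equation}
For large $x$ this follows from Potter's bounds (Theorem 1.5.6 in \cite{BGT}). For bounded $x$ it holds because $h$ is bounded and $q_n^{1-\rho}|A(q_n)|\to\infty$. Now $q_ne^{-E_j}\le e^{\ell-T}$ for $j\le s$. By Lemma~\ref{moments} and H\"older's inequality, the $i$-th summands of $B_n(\phi)$ and of the last sum in \eqref{diff} have $L^2$ norms at most $Cs_iu_i|A(q_n)|$. Since $\sum_is_iu_i=O(N_n^{1/2})$ by \eqref{small}, the lemma follows. \qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{clt}.} The functions $\phi^{(1)}=N_n^{-1/2}$ and $\phi^{(2)}(x)=D_n^{-1/2}(x-\bar\lambda)$ are orthonormal for $Q_n$. For $t\in\mathbb R^2$, put $\phi_t=t_1\phi^{(1)}+t_2\phi^{(2)}$. Let $Z_n$ have coordinates $Z_{nj}=S_n(\phi^{(j)})+B_n(\phi^{(j)})$. By Lemmas~\ref{score} and \ref{expand}, $Z_n=O_p(1)$ and
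\begin{equation}\label{lan}
\Lambda_n(\phi_t)=t\cdot Z_n-|t|^2/2+o_p(1)
\end{equation}
for each $t$. Concave random functions that converge pointwise in probability converge uniformly in probability on compact sets (Pollard~\cite{Pollard}). Applying this to $\Lambda_n(\phi_t)-t\cdot Z_n$ shows that \eqref{lan} is uniform on compact sets. So for every $\varepsilon>0$, with probability tending to one, $\Lambda_n(\phi_t)$ is larger at $Z_n$ than anywhere on the circle $|t-Z_n|=\varepsilon$. By concavity the maximizer then exists, and it satisfies $\widehat t=Z_n+o_p(1)$.

Let $\widehat b=\widehat t_2D_n^{-1/2}$. From \eqref{param},
\begin{equation}\label{exact}
\widehat\gamma=\frac\gamma{1+\widehat b},\qquad\log\widehat x_p-\log x_p=-\widehat\gamma\,\phi_{\widehat t}(L)-h(L).
\end{equation}
Up to this point we have used only $N_n^{1/2}A(q_n)=O(1)$. If this quantity tends to zero, the two lemmas and the Cram\'er--Wold device give $Z_n\td N(0,\mathrm{Id})$. For $p\le1/q_n$, \eqref{potter} gives $h(L)=o(N_n^{-1/2})=o(\sigma_n(p))$. Finally, $\phi_t(L)=\sigma_n(p)\,e_n\cdot t$ for a nonrandom unit vector $e_n$. Both assertions now follow from \eqref{exact}. \qed

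\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{bias}.} Here \eqref{design} holds, $D_n=ks\kappa$ and $N_n^{1/2}A(q_n)=O(1)$. Also $L-\lambda\sim|\log(mp)|\to\infty$ and $k^{1/2}h(L)=O(1)$. By \eqref{exact}, the normalized error equals $-\gamma(s\kappa)^{-1/2}Z_{n2}+o_p(1)$. In view of Lemma~\ref{score}, it remains to find the limit of $B_n(\phi^{(2)})$.

This is a sum of $k$ independent, identically distributed terms with $L^2$ norm $O(1/k)$, so its variance tends to zero. The vector $(me^{-E_j})_{j\le s}$ converges in distribution to $(G_j)_{j\le s}$, the partial sums of unit exponential variables. Jointly with this,
\[
W\td G_s,\qquad T-\lambda\td\psi(s+1)-\log G_s,\qquad\frac{\eta(E_j)}{A(m)}\td\frac{G_j^{-\rho}}{\gamma\rho}.
\]
The $L^2$ bound in Lemma~\ref{expand} gives uniform integrability, so
\[
\E B_n(\phi^{(2)})\to\frac\delta{\gamma\rho(s\kappa)^{1/2}}\E\Big[G_s^{1-\rho}\{1-\psi(s+1)+\log G_s\}-\sum_{j=1}^sG_j^{-\rho}\Big].
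\]
Put $g_s=\Gamma(s+1-\rho)/\Gamma(s)$. Then $\E G_s^{1-\rho}=g_s$ and $\E[G_s^{1-\rho}\log G_s]=g_s\psi(s+1-\rho)$. By induction on $s$, $\sum_{j\le s}\E G_j^{-\rho}=g_s/(1-\rho)$. The limit is therefore $-\delta d_r(s\kappa)^{1/2}/\gamma$, as required. \qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{lam}.} When $h=0$, $\Lambda_n(\phi_t)$ is the log-likelihood ratio of two Pareto distributions for the block data. Thus \eqref{lan} states local asymptotic normality with identity information. Rotate the coordinates for each $n$ so that $e_n=(1,0)$. The Pareto distribution indexed by $t$ has parameters given by
\[
c'+\gamma'x=c+\gamma x-\frac{\gamma\phi_t(x)}{1+b},
\]
where $b\to0$. So it belongs to $\Theta_n(K)$ for $K>\gamma^2|t|^2$ and large $n$, and its log-quantile $y_n(t)$ satisfies $\{y_n(t)-y_n(0)\}/\sigma_n(p)\to-\gamma t_1$. In this situation the H\'ajek--Le Cam theorem (Theorem 3.11.5 in \cite{VW}) states that
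\[
\sup_{J\subset\mathbb R^2\ \rm finite}\ \liminf_{n\to\infty}\ \max_{t\in J}\E_t\,g\Big(\frac{|\widehat y_n-y_n(t)|}{\sigma_n(p)}\Big)\ge\E g(\gamma|Z|).
\]
This proves the inequality.

When $h=0$, $\Lambda_n$ depends only on the $E_{ij}$. By \eqref{exact}, so does $(\log\widehat x_p-\log x_p)/\gamma$ on the event that the maximizer exists. Since $\gamma'\to\gamma$ uniformly on $\Theta_n(K)$, equality follows from Theorem~\ref{clt}. \qed

\vspace{10pt}

We now prepare the proof of Theorem~\ref{minimax}. The constants in Lemma~\ref{weights} and in the upper bound can be taken uniform for $\beta$ in a compact subset of $(0,\infty)$. The numbers
\[
z_i=\max\Big(\ell_i,\frac{\log M_i}{1+2\beta}\Big)
\]
are positive and nondecreasing in $i$, and $M_i=e^{(1+2\beta)z_i}$ whenever $w_i<r_i$. Also $w_1\ge1$. Define
\[
\|\phi\|^2=\sum_iw_i\{\phi(z_i)^2+b^2\},\qquad Q'(\phi)=\sum_gr'_g\{\phi(\mu_g)^2+b^2\}.
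\]
As in \eqref{Q}, $v_\beta^2(p)=\max\phi(L)^2/\|\phi\|^2$ and $\widetilde v_\beta^{\,2}=\max\phi(L)^2/Q'(\phi)$. For $\phi\ne0$, put
\[
\omega(x)=|\phi(x)|+|b|/\beta_*,\qquad\beta_*=\min(\beta/2,1/4).
\]
Then $\|\phi\|^2\asymp\sum_iw_i\omega(z_i)^2$, and $\log\omega$ is Lipschitz with constant $\beta_*$. In particular,
\begin{equation}\label{mono}
e^{\beta x/2}\omega(x)\mbox{ is nondecreasing},\qquad e^{-x/2}\omega(x)^2\mbox{ is nonincreasing}.
\end{equation}
Each new block $g$ consists of old blocks whose total weight lies in $[r'_g,2r'_g]$. Each of these old blocks satisfies $-1\le\log(m'_g/r'_g)-z_i\le1+\log2$, and hence
\begin{equation}\label{close}
|\mu_g-z_i|\le2.
\end{equation}

\begin{lemma}\label{weights} For every design and every $\phi\ne0$,

(a) $(R_n/2)^{2\beta/(1+2\beta)}\le w\le Cn^{2\beta/(1+2\beta)}$;

(b) $\sum_iw_i\omega(z_i)e^{-\beta z_i}\le C\|\phi\|$;

(c) $Q'(\phi)\asymp\|\phi\|^2$. Consequently $\widetilde v_\beta\asymp v_\beta(p)$ and $R'\asymp w$.
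\end{lemma}

\noindent{\it Proof.} (a) The upper bound follows from $w\le\int_0^nx^{-1/(1+2\beta)}dx$. The lower bound is clear if $w_i=r_i$ for all $i$. Otherwise let $i$ be the last index with $w_i<r_i$. Then $w\ge M_ie^{-z_i}=M_i^{2\beta/(1+2\beta)}$, so $R_n\le M_i+w\le2w^{(1+2\beta)/(2\beta)}$.

(b) Let $w(\nu)$ be the total weight in cell $\nu$. The blocks in this cell have total size at most $e^{(1+2\beta)(\nu+1)}$, so $w(\nu)\le Ce^{2\beta\nu}$. Also $w(\nu)\omega(\nu)^2\le C\|\phi\|^2$. With $t_\nu=e^{\beta\nu}\omega(\nu)$, the cell therefore contributes at most
\[
C\min(t_\nu,\ \|\phi\|^2/t_\nu)
\]
to the sum. By \eqref{mono}, $t_{\nu+1}\ge e^{\beta/2}t_\nu$. Summing separately over $t_\nu\le\|\phi\|$ and $t_\nu>\|\phi\|$ proves (b).

(c) Let $\mathcal K$ be the set of old blocks that are not discarded. By \eqref{close}, $Q'(\phi)\asymp\sum_{\mathcal K}w_i\omega(z_i)^2$. We must bound the same sum over the discarded blocks.

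The discarded blocks in cell $\nu$ have total weight below $1$, and so total size below $e^{\nu+1}$. Suppose that block $i$ is one of them. Then $w_i<r_i$, so $M_i\ge e^{(1+2\beta)\nu}$. Since $1\in\mathcal K$,
\[
\sum_{j\in\mathcal K,\ z_j<\nu+1}m_j\ge\max\big(1,\ e^{(1+2\beta)\nu}-5e^\nu\big)\ge e^\nu/C.
\]
Summing over the cells that contain a discarded block, and using \eqref{mono}, we get
\[
\sum_{i\notin\mathcal K}w_i\omega(z_i)^2\le C\sum_{j\in\mathcal K}m_j\sum_{\nu>z_j-1}e^{-\nu}\omega(\nu)^2\le C\sum_{j\in\mathcal K}m_je^{-z_j}\omega(z_j)^2.
\]
As $m_je^{-z_j}=w_j$, this proves (c). \qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{minimax}, upper bound.} Take $b=(L-\bar\mu)/D'$ and $\phi(x)=1/R'+b(x-\bar\mu)$. Then
\[
\log\widetilde x_{p,\beta}=\sum_gr'_g\{\phi(\mu_g)Y_g+bH_g\},
\]
and direct calculation gives
\[
\sum_gr'_g\phi(\mu_g)=1,\qquad\sum_gr'_g\{\phi(\mu_g)\mu_g+b\}=L,\qquad Q'(\phi)=\widetilde v_\beta^{\,2}.
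\]
The new blocks are disjoint, nonrandom subsets of the sample, so \eqref{renyi} applies to them independently. With $u_g=|\phi(\mu_g)|+|b|$, \eqref{model} gives
\begin{equation}\label{decomp}
|\log\widetilde x_{p,\beta}-\log x_p|\le\gamma_2|\Delta_1|+\Delta_2+|h(L)|,
\end{equation}
where
\[
\Delta_1=\sum_g\Big\{r'_g\phi(\mu_g)(T_g-\mu_g)+b\sum_{j=1}^{r'_g}(I_{gj}-1)\Big\},\qquad
\Delta_2=2C_0\sum_gr'_gu_ge^{-\beta T_g}.
\]
By Lemma~\ref{moments}(a), $\E\Delta_1^2\le Q'(\phi)=\widetilde v_\beta^{\,2}$. By the same lemma, \eqref{close} and Lemma~\ref{weights},
\begin{equation}\label{rem}
\|\Delta_2\|_2\le C\sum_gr'_gu_ge^{-\beta\mu_g}\le C\sum_iw_i\omega(z_i)e^{-\beta z_i}\le C\widetilde v_\beta.
\end{equation}
Finally, Lemma~\ref{weights}(a) gives
\begin{equation}\label{floor}
n^{-\beta/(1+2\beta)}\le Cw^{-1/2}\le Cv_\beta(p),
\end{equation}
so $|h(L)|\le C_0p^\beta\le Cv_\beta(p)$. Since $\widetilde v_\beta\asymp v_\beta(p)$, the bound follows. \qed

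\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{minimax}, lower bound.} As in \cite{HW,Novak}, we compare a Pareto distribution with a perturbed one. Here the perturbation must be fitted to the design. Let $\varepsilon\in(0,1/8]$ be a small constant; the constants $C$ do not depend on it. Choose $\phi$ with $|\phi(L)|=\|\phi\|v_\beta(p)$, scaled and signed so that
\[
\sum_iw_i\omega(z_i)^2=\varepsilon^2,\qquad\phi(0)\ge0.
\]
Then $|\phi(L)|\ge\varepsilon v_\beta(p)/C$, and $|b|\le\varepsilon$ because $w_1\ge1$. By \eqref{mono}, there is a unique real $x_*$ with $e^{\beta x_*}\omega(x_*)=\varepsilon$. If $w_i<r_i$, then \eqref{mono} gives
\[
\varepsilon^2\ge\sum_{j\le i}m_je^{-z_j}\omega(z_j)^2\ge M_ie^{-z_i}\omega(z_i)^2=e^{2\beta z_i}\omega(z_i)^2.
\]
Thus
\begin{equation}\label{capped}
w_i<r_i\quad\mbox{implies}\quad\ell_i<z_i\le x_*.
\end{equation}

Put $x_0=\max(x_*,3)$, and define a function $f$ on $\mathbb R$ as follows.

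{\it Case 1: $x_*\ge-3$.} Let $f(x)=\phi(x)\min\{1,(x-x_0)_+\}$. Since $x_0+1\le x_*+7$,
\begin{equation}\label{cut}
\omega(x)\le C\varepsilon e^{-\beta x}\qquad\mbox{for }x\le x_0+1.
\end{equation}

{\it Case 2: $x_*<-3$.} Let $f=\phi$. By \eqref{capped}, $w_i=r_i$ for all $i$. Hence
\[
\omega(\ell_i)\le\varepsilon=e^{\beta x_*}\omega(x_*)\le e^{\beta(x_*+\ell_i)/2}\omega(\ell_i),
\]
so that $\ell_i\ge-x_*>x_0$ for all $i$.

In both cases $f(0)\ge0$, $|f|\le\omega$ and $|f'|\le\omega$. Moreover $|f'|\le C\varepsilon\le1/2$ if $\varepsilon$ is small. Let $\xi$ be the inverse of $x\mapsto x+f(x)$, let $\gamma=(\gamma_1+\gamma_2)/2$, and define $F_0$ and $F_1$ by
\[
\log U_0(e^y)=\gamma y,\qquad\log U_1(e^y)=\gamma\xi(y),\qquad y>0.
\]
Then
\[
\log U_1(e^y)=\gamma y-\frac{\gamma\phi(y)}{1+b}+h_1(y),\qquad h_1(y)=\frac{\gamma(\phi-f)(\xi(y))}{1+b}.
\]
The term $h_1(y)$ vanishes unless we are in Case 1 and $\xi(y)\le x_0+1$. There $|y-\xi(y)|\le1/2$, so \eqref{cut} gives $|h_1(y)|\le C\varepsilon e^{-\beta y}$. Hence $F_0,F_1\in\mathcal F_\beta$ for small $\varepsilon$. By \eqref{floor}, $|h_1(L)|\le C\varepsilon c_0^\beta v_\beta(p)$. For small $c_0$ we conclude that
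\begin{equation}\label{sep}
|\log U_1(1/p)-\log U_0(1/p)|\ge\varepsilon v_\beta(p)/C.
\end{equation}

We now bound the Kullback--Leibler divergence $K_i=\E_0\log(dP_0/dP_1)$ for the data of block $i$. Under $F_0$, the variable $\gamma^{-1}\log X$ is unit exponential. Under $F_1$ it has density $(1+f'(x))e^{-x-f(x)}$ on $\{x+f(x)>0\}$. This set contains $(0,\infty)$, because $x+f(x)\ge x/2$ there. We use the inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

Suppose first that $\ell_i<x_0$, which occurs only in Case 1. Then $K_i$ is at most the divergence for the complete block. For a unit exponential variable $I$ we have $\E f(I)=\E f'(I)$, since $f(0)=0$. By \eqref{mono},
\[
K_i\le m_i\E\{f(I)-\log(1+f'(I))\}\le m_i\int_{x_0}^\infty\omega(x)^2e^{-x}dx\le2m_ie^{-x_0}\omega(x_0)^2.
\]

Suppose next that $\ell_i\ge x_0$, and drop the index $i$. Then $m\ge20r$. By \eqref{capped} the block has weight $r$, so $\omega(\ell)\le\varepsilon$. We have
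\[
\log\frac{dP_1}{dP_0}=\sum_{j=1}^s\{\log(1+f'(E_j))-f(E_j)\}+(m-s)\log\Big(1+\frac{1-e^{-f(T)}}{e^T-1}\Big).
\]
The argument of the last logarithm is $(1-e^{-T-f(T)})/(1-e^{-T})\ge1/2$. Therefore
\begin{align*}
\log\frac{dP_1}{dP_0}\ge{}&\sum_{j=1}^s(f'-f)(E_j)+Wf(T)\\
&-\sum_{j=1}^sf'(E_j)^2-\Big(W+\frac{W^2}{m-s}\Big)f(T)^2e^{2|f(T)|}.
\end{align*}
Given $T$, the values $E_1,\dots,E_r$ are an ordered sample from the law of $T+I$, and $\E(f'-f)(x+I)=-f(x)$ for fixed $x$. So the first line on the right has mean $\E\{f'(T)+(W-s)f(T)\}=0$, by Lemma~\ref{moments}(c).

For the second line, use $\omega(x)\le\omega(\ell)(1+|x-\ell|)$. By Lemma~\ref{moments}, the sum has mean at most $Cs\omega(\ell)^2$, and
\[
\Big\|W+\frac{W^2}{m-s}\Big\|_4\le Cs,\qquad\|f(T)^2\|_2\le C\omega(\ell)^2,\qquad\|e^{2|f(T)|}\|_4\le C.
\]
The last bound uses $\omega(\ell)\le1/8$. H\"older's inequality now gives $K_i\le Cr_i\omega(\ell_i)^2=Cm_ie^{-\ell_i}\omega(\ell_i)^2$.

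In both situations, $K_i\le Cm_ie^{-y_i}\omega(y_i)^2$ with $y_i=\max(\ell_i,x_0)$. By \eqref{capped}, $y_i\ge z_i$, so \eqref{mono} yields
\[
\sum_iK_i\le C\sum_iw_i\omega(z_i)^2=C\varepsilon^2.
\]
For small $\varepsilon$, Pinsker's inequality shows that the two laws of the block data are within $1/2$ in total variation. Every test between them then has an error probability of at least $1/4$ under one of the two. Apply this to the test that selects the log-quantile nearer to $\widehat y$, and use \eqref{sep}. \qed

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{adapt}.} Let $F\in\mathcal F_\beta$ and $\beta_j\le\beta$. Then $F\in\mathcal F_{\beta_j}$, so \eqref{decomp} and \eqref{rem} hold with $\beta_j$ in place of $\beta$. Write $\widetilde v=\widetilde v_{\beta_j}$. By \eqref{floor},
\[
|h(L)|\le C_0n^{-\beta/(1+2\beta)}\le C_0n^{-\beta_j/(1+2\beta_j)}\le C\widetilde v.
\]
Both $|\phi(\bar\mu)|$ and $|b|$ are at most $\widetilde v/\sqrt{R'}$, and $|\mu_g-\bar\mu|\le\log n$. By Lemma~\ref{weights}, $\max_gu_g\le\varepsilon_n\widetilde v$, where
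\[
\varepsilon_n=C(\log n)R_n^{-\underline\beta/(1+2\underline\beta)}=o(1/\log n).
\]

By \eqref{renyi}, $\Delta_1$ is a linear combination of the independent variables $I_{gj}-1$. Its coefficients are bounded by $\varepsilon_n\widetilde v$, and their squares sum to at most $\widetilde v^2$. From \eqref{mgf} we get $P(|\Delta_1|>t\widetilde v)\le2e^{-t^2/4}$ for $0<t\le1/\varepsilon_n$. We take $t=3(\log\log n)^{1/2}$.

For $\Delta_2$, use
\[
|e^{-\beta_jT}-e^{-\beta_j\mu}|\le\beta_j|T-\mu|(e^{-\beta_jT}+e^{-\beta_j\mu}).
\]
Together with Lemma~\ref{moments}(a) and \eqref{rem}, this gives
\[
\Var(\Delta_2)\le C\sum_gr'_gu_g^2e^{-2\beta_j\mu_g}\le C\varepsilon_n\widetilde v^2.
\]
Since $\E\Delta_2\le C\widetilde v$, Chebyshev's inequality and \eqref{decomp} show that, for large $n$,
\[
P(\log x_p\notin\mathcal I_j)\le2(\log n)^{-9/4}+C\varepsilon_n.
\]

Let $\beta_J$ be the largest grid point not exceeding $\beta$. There are $O(\log n)$ grid points. So with probability tending to one, uniformly, $\log x_p\in\mathcal I_0\cap\dots\cap\mathcal I_J$, and then $\log\widetilde x_p\in\mathcal I_J$. Replacing $\beta$ by $\beta_J$ changes each $z_i$ by at most $2$ and each $w_i$ by a factor of at most $e^2$. Hence $\widetilde v_{\beta_J}\asymp v_{\beta_J}(p)\asymp v_\beta(p)$, and the theorem follows. \qed

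\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{wilks}.} By \eqref{param}, the constraint at $y=\log x_p$ is $\phi_t(L+\eta(L))=-\eta(L)$. This is a line $e_n(p)\cdot t=\zeta_n(p)$, where $e_n(p)$ is a nonrandom unit vector. By \eqref{potter}, $|\zeta_n(p)|\le N_n^{1/2}|\eta(L)|\to0$ uniformly in $p\le1/q_n$.

Fix $K$ and consider the event $|Z_n|\le K$. By the uniform version of \eqref{lan}, apart from an event of vanishing probability, $\Lambda_n(\phi_t)<-1$ on the circle $|t|=2K+3$. By concavity and $\Lambda_n(0)=0$, the same holds outside the circle. On the other hand, $\Lambda_n(\phi_t)=o_p(1)$ at the point of the line nearest to the origin, uniformly in $p$. All the suprema may therefore be taken inside the circle. Maximizing the quadratic in \eqref{lan}, and recalling that $K$ is arbitrary, we obtain
\[
\sup_{0<p\le1/q_n}\big|\mathcal L_n(p,\log x_p)-(e_n(p)\cdot Z_n)^2\big|\tp0.
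\]
Both assertions follow, since $Z_n\td N(0,\mathrm{Id})$ and $(e_n(p)\cdot Z_n)^2\le|Z_n|^2$. \qed

\end{document}
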